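\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\yd}{y^\delta}
\newcommand{\xd}{x^\dagger}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\g}[1]{\rho^{[#1]}}
\newcommand{\scp}[1]{\langle #1\rangle}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\re}{\operatorname{Re}}

\title{Regularization by conjugate gradients, GMRES, and rational Krylov methods without knowledge of the noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least-squares methods on polynomial and rational Krylov spaces for linear ill-posed problems in Hilbert spaces. The class contains CGNE, the aggregation method, RatCG and, for accretive operators, GMRES. The underlying regularization parameters may tend to zero, provided that their running minimum drops by at most a fixed factor per step. We prove that, for every right-hand side, each iterate is close to an iterated Tikhonov (or Lavrentiev) solution with a computable parameter. From this we derive a rule that selects an iterate by comparing it with later ones and does not use the noise level. If the noise satisfies a Muckenhoupt condition and the threshold of the rule is large enough in terms of the constants in these two conditions, the rule satisfies an oracle inequality. It is then of optimal order under every H\"older source condition, with no further assumption on the solution. For Hilbert--Schmidt operators with polynomially decaying singular values, CGNE, aggregation, and RatCG with this rule attain the minimax rate under Gaussian white noise of unknown level.
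\end{abstract}

\section{Introduction}
Let $A:X\to Y$ be a nonzero bounded linear operator between Hilbert spaces, and suppose that $\xd$ is to be recovered from a noisy version $\yd$ of $A\xd$. Many efficient methods for this task minimize $\|Ax-\yd\|$ over a growing sequence of subspaces generated by the data. CGNE and GMRES use Krylov spaces. The \emph{aggregation method} \cite{CPX} uses the span of several Tikhonov solutions
\[ (A^*A+\alpha_iI)^{-1}A^*\yd,\qquad i=1,\dots,n, \]
and the \emph{RatCG method} \cite{KZ} mixes both constructions. Kindermann \cite{Ki26} has shown that the last two methods are of optimal order if the $\alpha_i$ are bounded away from zero and $n$ is chosen by the discrepancy principle. This extends the theorem of Nemirovskii on CGNE \cite{Nem,Hanke} and that of Grimm on constant parameters \cite{Grimm}.

The discrepancy principle needs the norm of the noise. This number is seldom known, and for white noise it is infinite. For linear methods both difficulties are studied by splitting the error into bias and propagated noise. Krylov iterates depend nonlinearly, and even discontinuously, on the data, so that no such splitting is at hand. Three questions arise:
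\begin{itemize}
\item Does a Krylov iterate correspond to a definite Tikhonov parameter, whatever the noise is?
\item Can an iterate of optimal order be selected without the noise level?
\item Can the same be done under white noise?
\end{itemize}
We answer them for all parameter sequences whose running minimum drops by at most a fixed factor per step. This covers the sequences of \cite{Ki26,Grimm} as well as geometric ones.

The answer to the first question is Theorem~\ref{th:comp}. For CGNE, let $s_n$ be the smallest eigenvalue of the $n$th Lanczos matrix, and let $x_{s,m}$ be the $m$-times iterated Tikhonov solution with parameter $s$. Then
\[ \|x_n-x_{s,m}\|\le C\,\|x_{s,m+1}-x_{s,m}\|\qquad\text{for } s_{n+1}\le s\le s_n, \]
with $C$ independent of the operator and the data. The same holds for the rational methods and, with Lavrentiev in place of Tikhonov regularization, for GMRES with accretive $A$.

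By Bakushinskii's veto \cite{Bak}, the second question needs a restriction on the noise. We use the Muckenhoupt condition of \cite{KN,Ki11}, which concerns the shape of the noise and not its size. Our main result, Theorem~\ref{th:main}, treats a rule that compares each iterate with later ones. If its threshold is large enough in terms of the Muckenhoupt constant and the factor above, then its error is at most a constant times the best bias-plus-noise bound of iterated Tikhonov regularization, for each order $m$. Some dependence on the Muckenhoupt constant is unavoidable, but it can be traded for a factor $\log\log(1/\delta)$ (Section~\ref{sec:thr}). The third question is answered in Theorem~\ref{th:white} for Hilbert--Schmidt operators with polynomially decaying singular values.

Our main tool is an identity for the determinant of a resolvent filter compressed to a Krylov space (Lemma~\ref{lem:det}). It takes over the role that the interlacing of zeros of orthogonal polynomials plays in \cite{Hanke,Ki26}, and it needs no spectral theorem. We combine it with three known devices: the factorization of rational residuals from \cite{Ki26}, the collinear residuals of shifted systems of Frommer and Gl\"assner \cite{FG}, and the extrapolation of regularized solutions \cite{HPR}.

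As for earlier work, Hanke \cite{Hanke} gave a noise-level-free rule for conjugate gradient methods. His error bound contains the quotient of the noise level and the selected residual, which the rule does not control. The theory under Muckenhoupt conditions in \cite{KN,Ki11} concerns linear filter methods, and it reaches the optimal order under an additional regularity condition on $\xd$. The idea of monitoring the conditioning of the projected problem appears in LSQR \cite{PS} and in the condition L-curve for GMRES \cite{CLR}. Our rule has the form of Lepskii's balancing principle \cite{Lep,MP}, with a computed quantity in place of the noise bound. Raus and H\"amarik \cite{RH} use similar quotients to assess Tikhonov parameters.

Under white noise of known level, conjugate gradients were analysed by Blanchard and Math\'e \cite{BM} and by Hucker and Rei\ss{} \cite{HR}. The sequential rule in \cite{HR} is minimax optimal under restrictions on the dimension of the problem. The closest relative of Theorem~\ref{th:comp} is the comparison of the prediction errors of interpolated CG iterates and gradient flow in \cite{HR,HRS}. Noise-level-free rules for linear methods with random noise are treated in \cite{KPP,Jahn}. We know of no earlier oracle inequality for a noise-level-free rule for a Krylov method under a Muckenhoupt condition or under white noise.

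\section{Preliminaries}
A bounded operator $B$ on $X$ is \emph{accretive} if $\re\scp{Bu,u}\ge0$ for all $u$. We treat two cases, named after Tikhonov and Lavrentiev:
\begin{itemize}
\item[(T)] $A$ is arbitrary, $B:=A^*A$, and $b:=A^*\yd$.
\item[(L)] $X=Y$, $A$ is accretive, $B:=A$, and $b:=\yd$.
\end{itemize}
In both cases $B$ is accretive, and we define the noise $e$ by
\[ b=B\xd+e. \]
Case (L) includes the integration operator and Abel operators on $L^2(0,1)$, see \cite{Plato}. After multiplying the equation by the imaginary unit, it also includes all indefinite self-adjoint operators. Complexification changes none of the quantities defined below, so we may assume in the proofs that the spaces are complex.

Let $\alpha_1,\alpha_2,\ldots\in(0,\infty]$ be given, and put
\[ \alpha_0:=\|B\|,\qquad a_n:=\min\{\alpha_0,\dots,\alpha_n\}. \]
Our standing assumption is that, for some $Q\ge4$,
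\begin{equation}\label{gap}
\alpha_{n+1}\ge a_n/Q\qquad\text{for all } n\ge0.
\end{equation}
Every geometric sequence and every sequence that is bounded away from zero satisfies \eqref{gap} for some $Q$. Inserting infinite parameters does not affect the condition.

Let $\PS^n$ be the polynomials of degree at most $n$, and let $\PS^n_1$ be those with $p(0)=1$. Define
\begin{gather*}
\K^n(h):=\spa\{h,Bh,\dots,B^{n-1}h\},\qquad \K^0(h):=\{0\},\\
\g{n}(\lambda):=\prod_{i=1}^n(1+\lambda/\alpha_i)^{-1},\qquad
\X^n:=\g{n}(B)\,\K^n(b).
\end{gather*}
The spaces $\X^n$ are nested.

\begin{definition}\label{def:sn}
If $n\ge1$ and $\dim\X^n=n$, let
\[ \theta_n:=\min_{0\ne v\in\X^n}\frac{\|Av\|^2}{\|v\|^2}\ \text{ in case (T)},\qquad
\theta_n:=\min_{0\ne v\in\X^n}\frac{\|Av\|}{\|v\|}\ \text{ in case (L)}. \]
Put $\theta_n:=0$ if $\dim\X^n<n$, and $\theta_0:=\infty$. The \emph{effective parameter} is
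\[ s_n:=\min\{\theta_n,a_n\}. \]
If $s_n>0$, the iterate $x_n$ is the unique minimizer of $\|Ax-\yd\|$ over $\X^n$.
\end{definition}

The sequence $s_n$ is nonincreasing, with $s_0=\alpha_0$. In case (T) we obtain CGNE if all $\alpha_i$ are infinite, the aggregation method if they are finite and distinct, and RatCG if infinite and finite parameters alternate \cite[Section~2]{Ki26}. In case (L) we obtain GMRES, which is MINRES for self-adjoint problems, and the aggregation of Lavrentiev solutions.

In case (T), $x_n$ minimizes $\|Ax\|^2-2\re\scp{b,x}$ and thus depends on the data only through $b$. The proofs below allow any $b\in X$, which will matter for white noise.

\subsection{Representation}
For $s>0$ let
\[ R_s:=s(s+B)^{-1},\qquad H_s:=I-R_s=B(s+B)^{-1},\qquad R_\infty:=I. \]
Since $1/\g{n}\in\PS^n_1$, the residuals factorize as in \cite{Ki26}:
\begin{equation}\label{rep}
b-B\X^n=\{p(B)\g{n}(B)b:\ p\in\PS^n_1\}.
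\end{equation}
Put $W_n:=R_{\alpha_{n+1}}^{1/2}$ in case (T) and $W_n:=I$ in case (L), and define
\begin{equation}\label{defd}
d_n:=\min_{v\in\X^n}\|W_n(b-Bv)\|=\min_{p\in\PS^n_1}\|p(B)h_n\|,
\qquad h_n:=W_n\g{n}(B)b.
\end{equation}
We denote a minimizing $v$ by $z_n$ and write $r_n:=b-Bz_n$. Note that
\begin{equation}\label{next}
\X^{n+1}=R_{\alpha_{n+1}}W_n^{-1}\,\K^{n+1}(h_n),
\end{equation}
where $R_{\alpha_{n+1}}W_n^{-1}$ is an invertible contraction in both cases (see Lemma~\ref{lem:res}).

The numbers $s_n$ and $d_n$ are by-products of the iteration. The first comes from a small eigenvalue problem. In case (L), $d_n$ is the residual norm. For CGNE the gradients are orthogonal, so that $d_n^{-2}=\sum_{k\le n}\|A^*(\yd-Ax_k)\|^{-2}$. For the rational methods in case (T), every $r\in b-B\X^n$ satisfies $\|W_nr\|^2=\scp{r,R_{\alpha_{n+1}}r}$ with $R_{\alpha_{n+1}}r\in\X^{n+1}$. Hence no linear system has to be solved beyond that of step $n+1$.

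\subsection{Collection of results for resolvents}
\begin{lemma}\label{lem:res}
We have $\|R_s\|\le1$ and $\|H_s\|<1$. For $0<s\le t<\infty$ and $u\in X$,
\begin{equation}\label{mono}
\|R_su\|\le\|R_tu\|\le\frac ts\|R_su\|,\qquad \|H_tu\|\le\|H_su\|.
\end{equation}
Moreover $N(B)=N(B^*)$, and as $s\to0$, $R_s$ converges strongly to the orthogonal projector onto $N(B)$.
\end{lemma}
\begin{proof}
The norm bounds follow from $\|(s+B)u\|^2\ge s^2\|u\|^2+\|Bu\|^2$ and the boundedness of $B$. In the identities
\[ R_s=\Big[\frac st+\Big(1-\frac st\Big)R_s\Big]R_t,\qquad
(t+B)^{-1}=\Big[\frac st+\Big(1-\frac st\Big)H_t\Big](s+B)^{-1} \]
the brackets are contractions, which gives \eqref{mono}. The contraction $R_s$ has the same fixed vectors as its adjoint, so $N(B)=N(B^*)$. Finally, $R_sBu=sH_su\to0$.
\end{proof}

Iterated Tikhonov or Lavrentiev regularization is given by $x_{s,0}=0$ and $(s+B)x_{s,m}=sx_{s,m-1}+b$. We define the bias and the propagated noise by
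\[ \beta_m(s):=\|R_s^m\xd\|,\qquad V(s):=\|(s+B)^{-1}e\|. \]
By \eqref{mono}, $\beta_m(s)$ and $sV(s)$ are nondecreasing, while $V(s)$ is nonincreasing. From $x_{s,m}-\xd=-R_s^m\xd+\sum_{k<m}R_s^k(s+B)^{-1}e$ we get
\begin{align}
\|x_{s,m}-\xd\|&\le\beta_m(s)+mV(s),\label{it1}\\
\|x_{s,m+1}-x_{s,m}\|&=s^{-1}\|R_s^{m+1}b\|\le\beta_m(s)+V(s).\label{it2}
\end{align}

Fix an integer $m\ge0$. We shall use the filter
\begin{equation}\label{defF}
F_t:=R_tR_{Qt}\cdots R_{Q^mt}=\sum_{j=0}^mc_jR_{Q^jt},\qquad
c_j=\prod_{l\ne j}(1-Q^{j-l})^{-1},
\end{equation}
where the sum is the partial fraction decomposition. Since $Q\ge4$ and $\prod_{k\ge1}(1-4^{-k})\ge\frac23$, we have $|c_j|\le\frac32\,3^{-j}$. Thus, for every $m$,
\begin{equation}\label{cj}
\sum_jc_j=1,\qquad\sum_j|c_j|\le3.
\end{equation}

\subsection{A determinant identity}
\begin{lemma}\label{lem:det}
Let $h\in X$, $n\ge0$, $t>0$, and $K:=\K^{n+1}(h)$, with orthogonal projector $P_K$. Let $r$ be the element of least norm in $\{p(B)h:p\in\PS^n_1\}$. If $\dim K=n+1$, then
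\begin{equation}\label{det}
\scp{H_th,r}=\|r\|^2\det\big(P_KH_t|_K\big).
\end{equation}
If $\dim K\le n$, then $\scp{H_th,r}=0$.
\end{lemma}
\begin{proof}
We have $r\in K$, $r\perp B\K^n(h)$, and $\scp{h,r}=\|r\|^2$. If $\dim K\le n$, then $K=\K^n(h)$ is invariant under $B$ and hence under $(t+B)^{-1}$. So $H_th\in B\K^n(h)$, and the claim follows.

Let $\dim K=n+1$. The vectors
\[ h,\ (t+B)h,\ (t+B)Bh,\ \dots,\ (t+B)B^{n-1}h \]
arise from the basis $h,Bh,\dots,B^nh$ by a triangular matrix with unit diagonal. The operator $P_KH_t$ maps them to
\[ P_KH_th,\ Bh,\ B^2h,\ \dots,\ B^nh. \]
Its determinant is therefore the coefficient $\gamma$ in $P_KH_th=\gamma h+w$, where $w\in B\K^n(h)$. The inner product with $r$ gives \eqref{det}.
\end{proof}

The identity shows that a single vector of $K$ that is nearly annihilated by $H_t$ forces the minimal residual to be small.

\begin{lemma}\label{lem:key}
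In the setting of Lemma~\ref{lem:det}, suppose that $\dim K\le n$ or that $\|H_tu\|\le\frac16\|u\|$ for some nonzero $u\in K$. Then $\|r\|\le2\|F_th\|$.
\end{lemma}
\begin{proof}
Let $t'\ge t$. All singular values of $P_KH_{t'}|_K$ are at most $1$. If $u$ exists, the smallest is at most $\frac16$ by \eqref{mono}. In either case Lemma~\ref{lem:det} yields $|\scp{H_{t'}h,r}|\le\frac16\|r\|^2$. By \eqref{defF} and \eqref{cj},
\[ |\scp{F_th,r}|=\Big|\,\|r\|^2-\sum_jc_j\scp{H_{Q^jt}h,r}\Big|\ge\tfrac12\|r\|^2. \qedhere \]
\end{proof}

\section{Comparison with linear regularization}
Nothing is assumed about $\xd$ or $e$ in this section. The letter $C$ denotes constants that depend only on $m$ and $Q$, and we set $\omega:=36Q$. We first bound $d_n$ in terms of the \emph{next} effective parameter.

\begin{lemma}\label{lem:d}
If $s>0$ and $s\ge s_{n+1}$, then $d_n\le3\|F_{\omega s}b\|$. In particular,
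\begin{equation}\label{dest}
d_n\le C\|R_s^{m+1}b\|\qquad\text{and}\qquad
\frac{d_n}{s}\le3\omega V(s)+C\beta_m(s).
\end{equation}
\end{lemma}
\begin{proof}
Put $t:=36s$ and $\alpha:=\alpha_{n+1}$. We distinguish two cases.

(i) Let $a_{n+1}>t$. Then $\theta_{n+1}\le s$ and $\alpha>t$. We verify the hypothesis of Lemma~\ref{lem:key} for $h=h_n$. If $\dim\X^{n+1}\le n$, it holds by \eqref{next}. Otherwise let $v\ne0$ attain $\theta_{n+1}$, and write $v=R_\alpha W_n^{-1}u$ with $u\in\K^{n+1}(h_n)$, so that $\|v\|\le\|u\|$. In case (L),
\[ t\|H_tu\|=\|R_tBu\|\le\|R_\alpha Bu\|=\|Av\|\le s\|u\|. \]
In case (T), where $B$ is self-adjoint,
\[ t\|H_tu\|^2\le\scp{BR_tu,u}\le\scp{BR_\alpha u,u}=\|Av\|^2\le s\|u\|^2. \]
Thus $\|H_tu\|\le\frac16\|u\|$, and $d_n\le2\|F_th_n\|\le2\|F_tb\|\le2\|F_{\omega s}b\|$.

(ii) Let $a_{n+1}\le t$. Then $a_n\le\omega s$ by \eqref{gap}. Let $\tilde a_0<\dots<\tilde a_k=\alpha_0$ be the distinct values among $a_0,\dots,a_n$. Again by \eqref{gap}, $\tilde a_j\le Q^j\omega s$. The numbers $\tilde a_0,\dots,\tilde a_{k-1}$ occur among $\alpha_1,\dots,\alpha_n$. Taking $p=1$ in \eqref{defd} and using \eqref{mono}, we find
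\[ d_n\le\|\g{n}(B)b\|\le\Big\|\prod_{0\le j<k}R_{Q^j\omega s}\,b\Big\|. \]
If $k>m$, this is at most $\|F_{\omega s}b\|$. If $k\le m$, we insert the missing factors. Since $\|R_\tau^{-1}\|\le1+\|B\|/\tau$ and $Q^k\omega s\ge\|B\|$, this costs at most $\prod_{i\ge0}(1+4^{-i})<3$.

For \eqref{dest}, note that \eqref{mono} gives $\|F_{\omega s}u\|\le C\|R_s^{m+1}u\|$ for all $u$, and also $\|F_{\omega s}e\|\le\omega sV(s)$. Finally, $\|R_s^{m+1}B\xd\|\le s\beta_m(s)$.
\end{proof}

It will be important that the factor in front of $V(s)$ in \eqref{dest} is independent of $m$.

We turn to parameters $s\le s_n$. Let $|u|_s:=\|R_s^{1/2}u\|$ in case (T) and $|u|_s:=\|u\|$ in case (L). By \eqref{gap}, $s\le s_n$ implies $\alpha_{n+1}\ge s/Q$. Therefore
\begin{equation}\label{weight}
\|R_sr_n\|\le|r_n|_s\le\sqrt Q\,d_n\qquad\text{for } 0<s\le s_n.
\end{equation}

\begin{lemma}\label{lem:stab}
Let $0<s\le s_n$. Then
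\begin{align}
\|x_n-v\|&\le\sqrt2\,|b-Bv|_s/s&&\text{for all } v\in\X^n,\label{stab}\\
\|x_n-x_l\|&\le2Q\,d_l/s&&\text{for all } l\le n,\label{diff}\\
V(s)&\le2Q\,d_n/s+\|x_n-\xd\|.\label{lower}
\end{align}
\end{lemma}
\begin{proof}
Put $w:=x_n-v\in\X^n$. In case (L), $Bw$ is the orthogonal projection of $b-Bv$ onto $B\X^n$, so $s\|w\|\le\|Bw\|\le\|b-Bv\|$. In case (T), we have $b-Bx_n\perp\X^n$ and $s\|w\|^2\le\|Aw\|^2$. Hence
\[ \|Aw\|^2=\scp{b-Bv,w}\le|b-Bv|_s\Big(\|w\|^2+\frac{\|Aw\|^2}{s}\Big)^{1/2}
\le\sqrt{2/s}\;|b-Bv|_s\,\|Aw\|. \]
This proves \eqref{stab}.

By \eqref{stab} and \eqref{weight}, both $\|x_n-z_l\|$ and $\|x_l-z_l\|$ are at most $\sqrt{2Q}\,d_l/s\le Qd_l/s$. This gives \eqref{diff}. Finally, $e=r_n+B(z_n-\xd)$ implies
\[ V(s)\le\|R_sr_n\|/s+\|z_n-x_n\|+\|x_n-\xd\|, \]
and \eqref{lower} follows.
\end{proof}

The next step shows that $\X^n$ nearly contains the linearly regularized solutions.

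\begin{proposition}\label{prop:apost}
If $0<s\le s_n$, then
\begin{equation}\label{apost}
\|x_n-x_{s,m}\|\le C\,\frac{d_n+\|R_s^{m+1}b\|}{s}.
\end{equation}
\end{proposition}
\begin{proof}
Write $r_n=p(B)\g{n}(B)b$ with $p\in\PS_1^n$. We first locate the zeros of $p$. Suppose that $p(\lambda)=(1-\zeta\lambda)\tilde p(\lambda)$ with $\zeta\ne0$, and put $u:=\tilde p(B)h_n\in\K^n(h_n)$. Since $\theta_n>0$, the vector $W_n^{-1}u\in\X^n$ is nonzero and $Bu\ne0$. By minimality in \eqref{defd}, $u-\zeta Bu\perp Bu$. Thus $\zeta\|Bu\|^2=\scp{u,Bu}$ and $\re\zeta\ge0$. It follows that $|p(-t)|\ge1$ for all $t>0$.

Let $0<t\le s$. Because $t\le a_n$, the number
\[ \gamma_t:=\frac1{p(-t)}\prod_{i=1}^n\Big(1-\frac t{\alpha_i}\Big) \]
satisfies $|\gamma_t|\le1$. The polynomial $1/\g{n}-\gamma_tp\in\PS^n$ vanishes at $-t$. Therefore
\[ v_t:=(t+B)^{-1}(b-\gamma_tr_n)\in\X^n,\qquad b-Bv_t=R_tb+\gamma_tH_tr_n. \]
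With $t_j:=Q^{j-m}s$ for $j=0,\dots,m$, define
\[ v:=\sum_jc_jv_{t_j}\in\X^n,\qquad\tilde x:=\sum_jc_j(t_j+B)^{-1}b. \]
We estimate the steps from $x_n$ via $v$, $\tilde x$, and $x_{s,m+1}$ to $x_{s,m}$.

We have $b-Bv=F_{t_0}b+\sum_jc_j\gamma_{t_j}H_{t_j}r_n$. So \eqref{stab}, \eqref{mono}, \eqref{cj}, and \eqref{weight} give
\[ \|x_n-v\|\le\frac{\sqrt2}{s}\big(\|R_s^{m+1}b\|+3\sqrt Q\,d_n\big),\qquad
\|v-\tilde x\|\le\frac{3}{t_0}\|R_sr_n\|\le\frac{3\sqrt Q\,d_n}{t_0}. \]
Next, regard the filters as rational functions of $\lambda$. Then $\tilde x-x_{s,m+1}$ is obtained by applying $(R_s^{m+1}-F_{t_0})/\lambda$ to $b$. We exchange the $m+1$ factors one at a time and use
\[ (R_s-R_t)/\lambda=(1/t-1/s)R_sR_t. \]
This produces $m+1$ terms. Each is a number in $[0,1/t_0]$ times a product of $m+2$ operators $R_\tau$ with $\tau\le s$. Hence
\[ \|\tilde x-x_{s,m+1}\|\le(m+1)\|R_s^{m+1}b\|/t_0. \]
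The last step is the identity in \eqref{it2}.
\end{proof}

The ranges of $s$ in Lemma~\ref{lem:d} and Proposition~\ref{prop:apost} overlap in $[s_{n+1},s_n]$. This answers the first question of the introduction.

\begin{theorem}\label{th:comp}
Consider case (T) or (L), assume \eqref{gap}, and let $m\ge1$. There is a constant $C=C(m,Q)$ such that, for all data, all $n\ge0$, and all $s>0$ with $s_{n+1}\le s\le s_n$,
\begin{equation}\label{comp}
\|x_n-x_{s,m}\|+\frac{d_n}{s}\le C\,\|x_{s,m+1}-x_{s,m}\|
\end{equation}
and
\begin{equation}\label{split}
\|x_n-\xd\|+\frac{d_n}{s}\le C\big(\beta_m(s)+V(s)\big).
\end{equation}
\end{theorem}
\begin{proof}
Insert the first bound of \eqref{dest} into \eqref{apost} and use the identity in \eqref{it2}. This gives \eqref{comp}. Then \eqref{it1} and \eqref{it2} give \eqref{split}.
\end{proof}

The theorem concerns the iterates themselves, without interpolation between them. If $s_n$ makes a large jump, one iterate serves for the whole range of parameters that was skipped.

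\section{Estimates for the noise-level-free rule}
\begin{definition}\label{def:rule}
Fix a threshold $\Lambda\ge1$ and a horizon $\bar n\in\{0,1,\dots,\infty\}$. Let $\mathcal N$ be the set of integers $0\le n\le\bar n$ with $s_n>0$. With $\psi_n:=d_n/s_n$, select
\begin{equation}\label{rule}
n_*:=\min\big\{n\in\mathcal N:\ \|x_k-x_n\|\le\Lambda\psi_k\ \text{ for all } k\in\mathcal N,\ k>n\big\}.
\end{equation}
\end{definition}

The index $n_*$ does not change when the data are rescaled. Our estimates are uniform in $\bar n$, and Remark~\ref{rem:hor} gives a sufficient finite horizon. For $\bar n=\infty$ we put $s_{\bar n+1}:=0$.

\subsection{The noise condition}
We assume that $e\ne0$ and that, for some $\kappa>1$ and $\bar s\in(0,\alpha_0]$,
\begin{equation}\label{noise}
V(s/\kappa)\ge2V(s)\qquad\text{for } 0<s\le\bar s.
\end{equation}
The requirement $e\ne0$ is always understood to be part of \eqref{noise}. The condition is invariant under scaling of $e$. It holds, for example, if $V(s)$ lies between two positive multiples of $s^{-\gamma}$ for some $\gamma>0$. It implies that $V$ is unbounded, and so it excludes noise in the range of $B$. The next two lemmas are proven in the appendix.

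\begin{lemma}\label{lem:muck}
In case (T), let $E_\lambda$ be the spectral family of $B$, and let $e\ne0$. Then \eqref{noise} is equivalent to the Muckenhoupt condition
\begin{equation}\label{muck}
s^2\int_{(s,\infty)}\lambda^{-2}\,d\|E_\lambda e\|^2\le M\int_{[0,s]}d\|E_\lambda e\|^2
\qquad\text{for } 0<s\le\bar s.
\end{equation}
Each of the constants $\kappa$ and $M$ can be chosen in terms of the other alone.
\end{lemma}

Since $e=A^*(\yd-A\xd)$, this is the condition used for the quasi-optimality rule in \cite{KN,Ki11}. The form \eqref{noise} also makes sense for nonnormal operators.

\begin{lemma}\label{lem:zero}
If $V$ is unbounded, then $s_n\to0$.
\end{lemma}

Under \eqref{noise}, every $t\in(0,\alpha_0]$ thus has a unique index $n(t)$ with $s_{n(t)+1}<t\le s_{n(t)}$.

\subsection{The main convergence result}
From now on $C$ may also depend on $\kappa$.

\begin{theorem}\label{th:main}
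Consider case (T) or (L), and assume \eqref{gap} and \eqref{noise}. There is a number $\Lambda_0$, depending only on $Q$ and $\kappa$, such that the following holds for every $\Lambda\ge\Lambda_0$, every horizon $\bar n$, and every $\xd\in X$. The index $n_*$ exists, and for every $m\ge1$ and every $s>0$ with $s_{\bar n+1}\le s\le\alpha_0$,
\begin{equation}\label{main}
\|x_{n_*}-\xd\|\le C\Lambda\big(\beta_m(s)+V(s)+V(\bar s)\big),\qquad C=C(m,Q,\kappa).
\end{equation}
In particular, if $\bar n=\infty$ and $\bar s=\alpha_0$, then
\begin{equation}\label{oracle}
\|x_{n_*}-\xd\|\le C\Lambda\,\mathcal E_m,\qquad
\mathcal E_m:=\inf_{0<s\le\alpha_0}\big(\beta_m(s)+V(s)\big).
\end{equation}
\end{theorem}

\begin{proof}
Fix $m$ and $s$, and put $\eta:=\beta_m(s)+V(s)+V(\bar s)$. As $V$ is continuous and unbounded, there is $t_0\le\min\{s,\bar s\}$ with $V(t_0)=\eta$. Let
\[ t_j:=\kappa^{-j}t_0,\qquad n_j:=n(t_j),\qquad V_j:=V(t_j). \]
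By \eqref{noise} and monotonicity,
\begin{equation}\label{Vj}
V_{j+1}\ge2V_j,\qquad 2^j\eta\le V_j\le\kappa^j\eta,\qquad\beta_m(t_j)\le\eta.
\end{equation}
The first two steps do not involve the horizon.

\emph{Step 1: the error of late iterates.} By \eqref{split}, $\|x_{n_0}-\xd\|\le C\eta$. Let $k\ge n_j$ and $s_k\ge t_{j+1}$; this includes $k=n_j$ and $k=n_{j+1}$. From \eqref{diff} and the second bound in \eqref{dest},
\[ \|x_k-x_{n_j}\|\le2Q\kappa\,\frac{d_{n_j}}{t_j}\le6Q\kappa\omega V_j+C\eta. \]
We add these bounds along $n_0,n_1,\dots,n_j,k$. Since $\sum_{i\le j}V_i\le2V_j$,
\[ \|x_k-\xd\|\le12Q\kappa\omega V_j+C(j+1)\eta
\le\big(12Q\kappa\omega+C(j+1)2^{-j}\big)V_j. \]
Put $L:=13Q\kappa\omega$, which does not depend on $m$. There is $J=J(m,Q,\kappa)$ such that the last bracket is at most $L$ for all $j\ge J$. In particular, $\|x_{n_J}-\xd\|\le LV_J$.

Now let $k>n_J$ with $s_k>0$. Then $t_{j+1}\le s_k<t_j$ for some $j\ge J$, so that $k>n_j$ and $V_J\le V_j\le V(s_k)$. Consequently,
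\begin{equation}\label{late}
\|x_k-\xd\|\le LV(s_k),\qquad\|x_k-x_{n_J}\|\le2LV(s_k).
\end{equation}

\emph{Step 2: $\psi_k$ dominates the propagated noise.} Let $i$ be the least integer with $2^i\ge L+1$, and let $k$ be as in \eqref{late}. We use \eqref{noise} $i$ times, and then \eqref{lower} with the parameter $\kappa^{-i}s_k$:
\[ (L+1)V(s_k)\le V(\kappa^{-i}s_k)\le2Q\kappa^i\psi_k+LV(s_k). \]
Hence
\begin{equation}\label{psilow}
V(s_k)\le2Q\kappa^i\psi_k.
\end{equation}
With $\Lambda_0:=4LQ\kappa^i$, the second bound in \eqref{late} becomes $\|x_k-x_{n_J}\|\le\Lambda_0\psi_k$. This $\Lambda_0$ depends only on $Q$ and $\kappa$.

\emph{Step 3: conclusion.} Let $l:=\min\{n_J,\bar n\}\in\mathcal N$. This index passes the test in \eqref{rule}: by Step~2 if $l=n_J$, and trivially if $l=\bar n$. So $n_*$ exists, $n_*\le l$, and
\begin{equation}\label{final}
\|x_{n_*}-\xd\|\le\Lambda\psi_l+\|x_l-\xd\|.
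\end{equation}
Put $t:=t_J$ if $n_J\le\bar n$, and $t:=s_{\bar n+1}$ otherwise. In both cases $s_{l+1}\le t\le s_l$ and $t_J\le t\le s$. By \eqref{split} and \eqref{Vj},
\[ \|x_l-\xd\|+\psi_l\le C\big(\beta_m(t)+V(t)\big)\le C\big(\beta_m(s)+V_J\big)\le C(1+\kappa^J)\eta. \]
Together with \eqref{final} this proves \eqref{main}. The bound \eqref{oracle} follows from $V(\alpha_0)\le V(s)$.
\end{proof}

Because $\Lambda_0$ is independent of $m$, one rule serves all orders of smoothness, and there is no saturation.

\begin{corollary}\label{cor:rates}
Assume \eqref{gap}. Let $\|\yd-A\xd\|\le\delta\to0$, where the noise satisfies \eqref{noise} with a fixed $\kappa$ and $\bar s=\alpha_0$. Let $\bar n=\infty$, and fix $\Lambda\ge\Lambda_0$. If $\xd\perp N(A)$, then $x_{n_*}\to\xd$. If $\xd=B^\mu w$ with any $\mu>0$, then
\begin{equation}\label{rates}
\|x_{n_*}-\xd\|=
\begin{cases}
O\big(\delta^{2\mu/(2\mu+1)}\big)&\text{in case (T)},\\
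O\big(\delta^{\mu/(\mu+1)}\big)&\text{in case (L)}.
\end{cases}
\end{equation}
\end{corollary}
\begin{proof}
We have $V(s)\le\delta/\sqrt s$ in case (T) and $V(s)\le\delta/s$ in case (L). If $\xd\perp N(A)=N(B)$, then $\beta_m(s)\to0$ by Lemma~\ref{lem:res}, and so $\mathcal E_m\to0$.

For $0<\mu<1$, the fractional power is $B^\mu=\frac{\sin\pi\mu}{\pi}\int_0^\infty t^{\mu-1}H_t\,dt$; see \cite[Definition~1.3]{Plato}. From $\|H_tR_s\|\le\min\{1,s/t\}$ we get $\|B^\mu R_s\|\le2s^\mu$. Since also $\|BR_s\|\le s$, we have $\beta_m(s)\le2s^\mu\|w\|$ for all $\mu>0$ and $m>\mu$. Now take $s=\delta^{2/(2\mu+1)}$, respectively $s=\delta^{1/(\mu+1)}$, in \eqref{oracle}.
\end{proof}

\begin{remark}\label{rem:hor}
Any bound $D\ge\|\xd\|$ yields a sufficient finite horizon. Let $\bar n$ be the first index with $\psi_{\bar n}\ge6\omega D$ or $s_{\bar n+1}=0$. It exists by \eqref{psilow} and Lemma~\ref{lem:zero}. In the first alternative, Lemma~\ref{lem:d} with $m=0$ gives $\psi_{\bar n}\le3\omega(\|\xd\|+V(s_{\bar n}))$. Hence $V(s_{\bar n})\ge D\ge\beta_m(s_{\bar n})$ for every $m$, and so
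\[ \beta_m(s_{\bar n})+V(s_{\bar n})\le2V(s)\qquad\text{for } s\le s_{\bar n}. \]
In both alternatives, \eqref{main} therefore holds for all $s\in(0,\alpha_0]$, with $2C$ in place of $C$.
\end{remark}

\subsection{The role of the threshold}\label{sec:thr}
Choosing $\Lambda$ requires a bound for $\kappa$. No method can avoid this and keep \eqref{oracle}. In this subsection $\bar s=\alpha_0$ and $\bar n=\infty$.

\begin{proposition}\label{prop:sharp}
In case (T), let $A$ be compact and of infinite rank, and suppose that some $e_0$ satisfies \eqref{noise} with a constant $\kappa_0$. Then there is no map $\Phi:X\to X$ with the following property: for every $\kappa$ there is $C_\kappa$ such that
\[ \|\Phi(B\xd+e)-\xd\|\le C_\kappa\,\mathcal E_1 \]
for all $\xd$ and all $e$ that satisfy \eqref{noise} with this $\kappa$.
\end{proposition}
\begin{proof}
Suppose that $\Phi$ exists. Let $U(s):=\|(s+B)^{-1}e_0\|$ and $M:=\max\{1,16C_{\kappa_0}^2\}$. Take a unit eigenvector $\phi$ of $B$ with eigenvalue $\lambda>0$ and $\scp{e_0,\phi}\ge0$. Put $u:=MU(\lambda)\phi$ and $b:=Bu+e_0$. We read these data in two ways.

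First let $\xd=u$ and $e=e_0$. The choice $s=\lambda/\sqrt M$ shows that $\mathcal E_1\le2\|u\|/\sqrt M$. Hence $\|\Phi(b)\|\ge\|u\|/2$.

Then let $\xd=0$ and $e=b$. The monotonicity of $U(s)$ and $sU(s)$ gives
\[ \|(s+B)^{-1}Bu\|=MU(\lambda)\frac{\lambda}{s+\lambda}\le MU(s). \]
With the sign condition on $\phi$, we obtain $U\le V\le(1+M)U$. So \eqref{noise} holds with a $\kappa$ that depends only on $\kappa_0$ and $M$, and $\|\Phi(b)\|\le C_\kappa(1+M)U(\alpha_0)$.

As $\lambda\to0$ we have $\|u\|\to\infty$, and the two bounds contradict each other.
\end{proof}

Without any knowledge of $\kappa$, one still has convergence and almost the optimal order. Let $\psi_{\min}:=\inf_{n\in\mathcal N}\psi_n$.

\begin{proposition}\label{prop:free}
Assume \eqref{gap} and $0\ne\xd\perp N(A)$. Let $\|\yd-A\xd\|\le\delta\to0$, where the noise satisfies \eqref{noise} with a fixed but unknown $\kappa$. Then $\psi_{\min}>0$, and the following holds.
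\begin{enumerate}
\item If $n$ is any index with $\psi_n\le2\psi_{\min}$, then $x_n\to\xd$ as $\delta\to0$.
\item If $\xd=B^\mu w$ with $\mu>0$, then the rule \eqref{rule} with $\Lambda:=\log\log(16+\psi_0/\psi_{\min})$ is well defined for small $\delta$. It attains the rates \eqref{rates} up to a factor $\log\log(1/\delta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $0<s\le s_n$. By \eqref{apost}, \eqref{it1}, and \eqref{it2},
\[ \|x_n-\xd\|\le C_1\big(\beta_m(s)+V(s)+d_n/s\big). \]
Choose $i$ with $2^i\ge C_1+1$, and apply \eqref{noise} and \eqref{lower} with the parameter $\kappa^{-i}s$, as in Step~2 above. This yields $V(s)\le C(\beta_m(s)+d_n/s)$. Given $t\in(0,\alpha_0]$, we take $s=\min\{t,s_n\}$, for which $d_n/s\le\alpha_0\psi_n/t$. Thus
\begin{equation}\label{free}
\|x_n-\xd\|+\mathcal E_m\le C\big(\beta_m(t)+\alpha_0\psi_n/t\big)
\qquad\text{for all } n\in\mathcal N,\ 0<t\le\alpha_0.
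\end{equation}
Since $\mathcal E_m\ge V(\alpha_0)>0$ and $\beta_m(t)\to0$ as $t\to0$, we conclude that $\psi_{\min}>0$. On the other hand, \eqref{split} gives $\psi_{\min}\le C\mathcal E_m\to0$. The first assertion now follows from \eqref{free}.

For the second, take $m>\mu$. As $\delta\to0$, $\psi_0$ tends to $\|W_0B\xd\|/\alpha_0>0$. Hence $\Lambda\to\infty$, and \eqref{oracle} applies for small $\delta$. The choice $t=\psi_{\min}^{1/(\mu+1)}$ in \eqref{free} gives $\mathcal E_m=O(\psi_{\min}^{\mu/(\mu+1)})$, so that $\Lambda=O(\log\log(1/\mathcal E_m))$. The function $u\log\log(1/u)$ increases for small $u$, and we may insert the bounds for $\mathcal E_m$ from the proof of Corollary~\ref{cor:rates}.
\end{proof}

\subsection{White noise}
Consider case (T) in real spaces. Let $B$ be compact, with nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and orthonormal eigenvectors $\phi_k$. Assume that
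\begin{equation}\label{poly}
c_-k^{-\nu}\le\lambda_k\le c_+k^{-\nu}\qquad\text{with } \nu>1,\ c_->0.
\end{equation}
If $A\xd$ is observed in Gaussian white noise of level $\varepsilon>0$, then
\[ b=B\xd+e,\qquad e=\varepsilon\sum_k\sqrt{\lambda_k}\,\xi_k\phi_k, \]
with independent standard normal $\xi_k$. Almost surely $b\in X$, so the iterates and the rule \eqref{rule} make sense although the data have infinite norm.

\begin{theorem}\label{th:white}
Assume \eqref{gap} and \eqref{poly}. Let $\bar n=\infty$, or let $\bar n$ be the horizon of Remark~\ref{rem:hor}. There is a number $\Lambda_1=\Lambda_1(Q,\nu,c_-,c_+)$ such that, for all $\Lambda\ge\Lambda_1$, $\xd\in X$, $\varepsilon>0$, and $m\ge1$,
\begin{equation}\label{risk}
\mathbb E\|x_{n_*}-\xd\|^2\le C\Lambda^2\inf_{0<s\le\alpha_0}\big(\beta_m(s)^2+\mathbb E\,V(s)^2\big),
\end{equation}
where $C=C(m,Q,\nu,c_-,c_+)$. In particular, for fixed $\Lambda\ge\Lambda_1$ and every $\mu>0$,
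\[ \sup_{\xd=B^\mu w,\ \|w\|\le1}\mathbb E\|x_{n_*}-\xd\|^2
=O\big(\varepsilon^{4\mu/(2\mu+1+1/\nu)}\big)\qquad\text{as } \varepsilon\to0. \]
\end{theorem}
This is the minimax rate on these source sets; see, e.g., \cite{Cav}. The rule uses neither $\varepsilon$ nor $\mu$.

\begin{proof}
Put $\gamma:=1+1/\nu$. The symbol $\asymp$ denotes two-sided bounds with deterministic constants that depend only on $\nu$ and $c_\pm$. We have
\[ V(s)^2=\varepsilon^2\sum_kw_k(s)\xi_k^2,\qquad
w_k(s):=\frac{\lambda_k}{(s+\lambda_k)^2}\le\frac1{4s}. \]
Splitting the sum at $k=s^{-1/\nu}$ shows that $v(s):=\sum_kw_k(s)\asymp s^{-\gamma}$ for $s\le\alpha_0$.

For summable weights $w_k\ge0$, the inequality of Laurent and Massart \cite[Lemma~1]{LM} states that $|\sum_kw_k(\xi_k^2-1)|$ exceeds $2\|w\|_2\sqrt\tau+2\|w\|_\infty\tau$ with probability at most $2\exp(-\tau)$. We use $\|w\|_2^2\le v(s)/(4s)$ and $\tau=sv(s)/9$ to get
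\[ \mathbb P\Big(\big|\varepsilon^{-2}V(s)^2-v(s)\big|>\tfrac12v(s)\Big)
\le2\exp\big(-c\,s^{-1/\nu}\big) \]
with some $c>0$. Let $J\ge0$ be the least integer such that this event occurs for none of the values $s=2^{-j}\alpha_0$ with $j\ge J$. Then
\[ \mathbb P(J>j)\le2\sum_{i\ge j}\exp\big(-c\,\alpha_0^{-1/\nu}2^{i/\nu}\big). \]
So $\bar s:=2^{-J}\alpha_0$ is almost surely positive, and $\mathbb E\,\bar s^{-\gamma}\le C\alpha_0^{-\gamma}$.

By monotonicity, $V(s)^2\asymp\varepsilon^2s^{-\gamma}$ for all $s\le\bar s$. Hence \eqref{noise} holds with the random $\bar s$ and a deterministic $\kappa=\kappa(\nu,c_-,c_+)$. Put $\Lambda_1:=\Lambda_0(Q,\kappa)$. For every $s\in(0,\alpha_0]$, Theorem~\ref{th:main} and Remark~\ref{rem:hor} give, almost surely,
\[ \|x_{n_*}-\xd\|^2\le C\Lambda^2\big(\beta_m(s)^2+\varepsilon^2s^{-\gamma}+\varepsilon^2\bar s^{-\gamma}\big). \]
Here we used $V(s)\le V(\bar s)$ when $s>\bar s$. Taking expectations proves \eqref{risk}, because $\mathbb E\,V(s)^2\asymp\varepsilon^2s^{-\gamma}$. For the rate, choose $m>\mu$ and $s=\varepsilon^{2/(2\mu+\gamma)}$.
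\end{proof}

\section{Conclusion}
Under condition \eqref{gap}, a least-squares iterate on a rational Krylov space obeys the error bound of iterated Tikhonov or Lavrentiev regularization at its effective parameter $s_n$. This holds for every right-hand side, so the choice of the index can be analysed in the same way for different noise models. The rule \eqref{rule} with a sufficiently large threshold satisfies an oracle inequality under the Muckenhoupt condition. In case (T) and under \eqref{poly}, it is minimax optimal in order for white noise.

Two limitations remain. The rule inspects iterates beyond the one that it returns. Also, the value of $\Lambda_0$ in the proof is very large and is not a practical recommendation. We have not calibrated the threshold numerically.

\appendix
\section{Results on the noise condition}
\emph{Proof of Lemma~\ref{lem:muck}.}
Denote the integrals on the left and on the right of \eqref{muck} by $I_+(s)$ and $I_-(s)$. If \eqref{muck} holds, then $V(s)^2\le(1+M)s^{-2}I_-(s)$, and
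\[ -s\frac{d}{ds}V(s)^2=\int\frac{2s}{(s+\lambda)^3}\,d\|E_\lambda e\|^2
\ge\frac{I_-(s)}{4s^2}\ge\frac{V(s)^2}{4(1+M)}. \]
Integration gives \eqref{noise} with $\kappa=256^{1+M}$. Conversely, two applications of \eqref{noise} yield
\[ 4I_+(s)\le16V(s)^2\le V(s/\kappa^2)^2\le\kappa^4s^{-2}I_-(s)+I_+(s). \]
This is \eqref{muck} with $M=\kappa^4/3$. \qed

\smallskip
\noindent\emph{Proof of Lemma~\ref{lem:zero}.}
Suppose that $s_n\ge s>0$ for all $n$. Let $P$ be the orthogonal projector onto $N(B)$. Lemma~\ref{lem:det} with $h=h_n$ and $r=W_nr_n$ shows that, for every $t>0$,
\[ d_n^2=\scp{R_th_n,r}+\scp{H_th_n,r}\le\|R_tb\|\,d_n+\|H_t\|^{n+1}d_n^2. \]
We let $n\to\infty$ and then $t\to0$. By Lemma~\ref{lem:res}, $\limsup d_n\le\|Pb\|$. Since $PB=BP=0$, we have $PW_nr_n=Pb$, and so $W_nr_n\to Pb$.

The contractions $R_{\alpha_{n+1}}W_n^{-1}$ fix $Pb$. Hence the vectors $v_n:=R_{\alpha_{n+1}}r_n$, which lie in $\X^{n+1}$ by \eqref{next}, also tend to $Pb$. But $\theta_{n+1}\ge s$ implies $\|Bv_n\|\ge s\|v_n\|$. Therefore $Pb=0$ and $d_n\to0$.

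By \eqref{stab} with $v=0$, we have $\|x_n\|\le\sqrt2\|b\|/s$. Letting $n\to\infty$ in \eqref{lower} gives $V(t)\le\sqrt2\|b\|/s+\|\xd\|$ for all $t\le s$. Thus $V$ is bounded. \qed

\end{document}
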